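# Mimic, Pack and Classify: A Cube-Root Threshold for Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mimic and Classify test of Sen et al. (2018) replaces $Y$ by the output of a generator given $Z$. It then compares the errors of two classifiers of real against generated data, only one of which sees $X$. Its main theorem asserts that any generator with the right support makes the two Bayes errors differ under conditional dependence. This is false. We determine how much can be recovered by letting the classifiers see a *pack* of arbitrarily many samples. Suppose the dependence is $\varepsilon$ in total variation and the generator's log-density error is at most $\delta$, where $\varepsilon\le\delta\le1$. Up to a constant factor, the worst-case error gap at the best pack size is
$$(\varepsilon/\delta)^2\exp\big(-\Theta(\delta^3/\varepsilon)\big).$$
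Packing therefore raises the tolerable generator error from order $\varepsilon$ to order $\varepsilon^{1/3}$, and this exponent is optimal. Failure is also typical: if $(Y,Z)$ takes $k$ values, the best gap for almost every generator is $\exp(-\varepsilon^{-1/k+o(1)})$. The main tool is a version of Dirichlet's approximation theorem for random walks, uniform in the step distribution.

## 1 Introduction

Let $P$ be the law of $(X,Y,Z)$ and let $P^{CI}=P_ZP_{Y|Z}P_{X|Z}$. Conditional independence (CI) testing asks whether $P=P^{CI}$. Sen, Shanmugam, Asnani, Rahimzamani and Kannan [1] proposed to decide this using only a rough model of $P_{Y|Z}$, called a *mimic*. They cancel the mimic's error by subtracting one classification error from another. The difference vanishes under the null for every mimic. This paper concerns the alternative, where three questions arise.

**(Q1) Accuracy:** How good must the mimic be for dependence to show in the difference?

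**(Q2) Typicality:** Does the test fail only for adversarial mimics?

**(Q3) Finite Samples:** How much test data does the comparison need?

### 1.1 Prior Art

Generator-based CI tests [2, 3, 4, 5] control their level by assuming that the generator is accurate. The proposal of [1] stands out because it asks only for the correct support. Known lower bounds for CI testing [6, 7] exploit a rich conditioning variable and apply to all tests. Ours concern the error-difference statistic and hold even when $Z$ is irrelevant. They do not apply to differences of Kullback–Leibler divergences, as used in [8].

A standard way to strengthen a discriminator is to give it $m$ samples from the same class. Lin, Khetan, Fanti and Oh [9] call this packing, and bound the total variation distance between product measures for a single pair of distributions. We need the difference between two such distances. Hiai et al. [10] and Jenčová [11] characterize sufficiency, also for quantum states, through exact preservation of the Chernoff distance and of $L_1$ distances between tensor powers. Arguments of that kind show that *some* pack size gives a positive difference. They give no estimate of its size, and we know of none elsewhere.

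Our analysis turns on close returns of a random walk to the origin. For $N$ steps of unit size, the classical recurrence argument, going back to Chung and Fuchs [12], reaches distance $N^{-1/2}$. Finer results such as [13, 14, 15] have hypotheses or constants that depend on the step distribution. We need distance $1/N$ uniformly, in order to answer the following question: ***with optimal classifiers and packs of unlimited size, how loose can a mimic be?***

### 1.2 Main Contributions

**A Sharp Threshold (Q1):** Section 3.1 refutes the main theorem of [1]. Theorem 1 gives matching upper and lower bounds on the best gap over all pack sizes, for general measures. The extremal examples are in Section 4.

**A Dirichlet Theorem for Random Walks:** Theorem 2 shows that every centered walk with bounded kurtosis returns to windows as short as $C/N$ as often as a Gaussian walk does, on a weighted average and up to a constant.

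**Almost Every Mimic (Q2):** Theorem 5 finds the decay exponent of the gap for a typical mimic on a finite alphabet.

**Exponential Test Sets (Q3):** Theorem 6 turns the failure into a lower bound on the amount of test data.

## 2 The Setting: Mimic, Pack and Classify

All variables take values in standard Borel spaces. Write $W=(Y,Z)$ and $\varepsilon(P)=D_{\rm TV}(P,P^{CI})$. The test has four steps, and $m=1$ gives Algorithm 1 of [1].

a) **Mimic:** Redraw $Y$ from a kernel $q(\cdot|Z)$. The resulting law is $Q=P_Z\,q_{Y|Z}\,P_{X|Z}$.

b) **Pack and Label:** Draw a fair label. According to its value, draw a pack from $P^m$ or from $Q^m$.

c) **Classify Twice:** Predict the label once from $W_1,\dots,W_m$ and once from the whole pack.

d) **Compare:** Reject if the two errors differ.

A Bayes optimal classifier answers "real" exactly when the log-likelihood ratio of its input is positive. Twice the difference of the two Bayes errors is the *gap*
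$$\Delta_m=D_{\rm TV}(P^m,Q^m)-D_{\rm TV}(P_W^m,Q_W^m)\ge0 .$$
Under the null, $X$ has the same law given $W$ in both classes, so every $\Delta_m$ is zero.

Call the mimic *$\delta$-accurate* if $P_W$ and $Q_W$ are equivalent and $L=\log(dP_W/dQ_W)$ satisfies $|L|\le\delta$. Define
$$G(\varepsilon,\delta)=\inf\Big\{\sup_{m\ge1}\Delta_m:\ \varepsilon(P)\ge\varepsilon,\ q\text{ is }\delta\text{-accurate}\Big\}.$$

**Note:** The pack size may depend on $P$ and $q$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

## 3 Theoretical Results for Bayes Optimal Classifiers on Packs

**Theorem 1.** *For all $0<\varepsilon\le\delta\le1$,*
$$c\,\frac{\varepsilon^2}{\delta^2}\,e^{-C\delta^3/\varepsilon}\ \le\ G(\varepsilon,\delta)\ \le\ C\,\frac{\varepsilon^2}{\delta^2}\,e^{-c\delta^3/\varepsilon}.$$

**Remark:** Thus $G\asymp\varepsilon^2/\delta^2$ for $\delta\le\varepsilon^{1/3}$. If $\delta=\varepsilon^\alpha$ with $0\le\alpha<1/3$, then $G$ is smaller than every power of $\varepsilon$. Without packing the threshold is $\delta\asymp\varepsilon$. Indeed, the triangle inequality gives $\Delta_1\ge\varepsilon-2D_{\rm TV}(P_W,Q_W)\ge\varepsilon-\delta$, while Theorem 6 gives an example with $\Delta_1=0$ once $\delta\ge16\varepsilon$.

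### 3.1 Bayes Errors and the Value of One Sign

Let $Z$ be constant and let $X$ be a fair bit. Let $P(Y=1|X)$ take the values $0.4$ and $0.6$, and let $q(1)=0.7$. Both distances in $\Delta_1$ equal $0.2$. So $\Delta_1=0$, although $X$ and $Y$ are dependent. Theorem 6 gives such examples with positive densities and a uniform mimic. They contradict Theorems 1, 2, 3 and 5 and Corollary 3 of [1].

The error is in step (c) of the proof of Theorem 2 of [1]. That step conditions a coupling on agreement of the $W$-coordinates, and assumes that the result couples the conditional laws of $X$. This holds for bicausal couplings but not for all couplings. The argument therefore bounds the *adapted* total variation distance [16, 17], which can be larger.

A correct lower bound must account for the distance from the log-likelihood ratio to zero. A *sign with bias $\eta$* is a randomized function $U\in\{\pm1\}$ of $(X,W)$ such that
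$$\mathbb E_Q[U|W]=0,\qquad \mathbb E_P[U|W]=\eta(W)\in[0,\tfrac12].$$
We use the same term for a function of a whole pack, conditioning on all its $W_i$. Proofs omitted from this section are in the appendices.

**Lemma 1.** *For every $\delta$-accurate mimic there is a sign whose bias satisfies $\mathbb E_P\eta=\varepsilon(P)/2$.*

The gain from revealing a sign when the log-likelihood ratio equals $s$ is
$$g(s,\eta)=\tfrac12\sum_\pm\big(e^s(1\pm\eta)-1\big)_+-(e^s-1)_+ .$$

**Lemma 2.** *(a) For $0\le\eta\le\frac12$, we have $\frac\eta8\mathbf 1\{|s|\le\eta/2\}\le g(s,\eta)\le\eta\mathbf 1\{|s|\le2\eta\}$.*

*(b) If a sign computed from a pack of size $m$ has bias $\tilde\eta$, then $\Delta_m\ge\mathbb E_Q\,g(\sum_iL(W_i),\tilde\eta)$.*

*(c) Let $U$ be a sign with bias $\eta$. Let $Q_u$ extend $Q$ by an independent $I\sim\mathrm{Bernoulli}(u)$, and put $\Lambda=L+I\log(1+\eta U)$. Then, for i.i.d. copies,*
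$$\Delta_m\ge\int_0^1\sum_{i=1}^m\mathbb E_{Q_u}\big[g(\Lambda_1+\dots+\Lambda_m,\eta_i)\,\big|\,I_i=0\big]\,du. \tag{1}$$
*Equality holds if $dP/dQ=e^L(1+\eta U)$.*

### 3.2 Analysis of the Packed Test

By (1), we need a random walk to return to a window whose width is carried by one of its own steps.

**Theorem 2.** *Let $(\xi_i,r_i)$ be i.i.d. pairs with $\mathbb E\xi=0$, $\mathbb E\xi^2\ge1$, $\mathbb E\xi^4\le\mu_4$, $0\le r\le1$ and $\mathbb Er\ge\rho>0$. The mark $r_i$ may depend on $\xi_i$. Put $S_m=\xi_1+\dots+\xi_m$ and*
$$F_m=\mathbb E\sum_{i=1}^m r_i\mathbf 1\{|S_m|\le r_i\}.$$
*There are $c,C$ depending only on $\mu_4$ such that, for every integer $N\ge C/\rho$,*
$$\sum_{m=1}^N m^{-3/4}F_m\ \ge\ c\rho^2N^{3/4}.$$

**Remark:** Constant marks give
$$\sum_{m=1}^N m^{1/4}\Pr(|S_m|\le h)\ge chN^{3/4}\qquad(C/N\le h\le1).$$
Gaussian steps attain this order. The range of $h$ is also optimal: if $h<1/(2N)$, the centered walk with steps $\pm2+2h$ avoids $[-h,h]$ at times $1,\dots,N$.

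This explains the cube root. Steps of size $\delta$ may need $\delta/\varepsilon$ samples to return within $\varepsilon$ of zero. By then the overlap of $P_W^m$ and $Q_W^m$, roughly $e^{-cm\delta^2}$, has fallen to $e^{-c\delta^3/\varepsilon}$.

**Theorem 3.** *If $0<\varepsilon\le\delta\le1$, $\varepsilon(P)\ge\varepsilon$ and the mimic is $\delta$-accurate, then $\sup_m\Delta_m\ge c(\varepsilon/\delta)^2e^{-C\delta^3/\varepsilon}$.*

**Theorem 4.** *If $0<\varepsilon\le\delta\le1$ and $\varepsilon\le1/4$, there is a $P$ with $\varepsilon(P)=\varepsilon$ for which the uniform mimic is $\delta$-accurate and $\sup_m\Delta_m\le C(\varepsilon/\delta)^2e^{-c\delta^3/\varepsilon}$.*

*Proof of Theorem 1:* Combine Theorems 3 and 4. For $\varepsilon>1/4$, the upper bound follows from $\Delta_m\le1$, using for instance $X=Y$ uniform on an interval and an exact mimic. ∎

**Note:** The proof of Theorem 3 uses the form of $Q$ only through $P^{CI}=P_WQ_{X|W}$. So Theorem 1 is also a sharp stability theorem for sufficiency of a statistic $W$ in an arbitrary pair $(P,Q)$, with insufficiency measured by $D_{\rm TV}(P,P_WQ_{X|W})$.

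### 3.3 Typical Mimics

**Theorem 5.** *Let the alphabets be finite, with $|\mathcal X|,|\mathcal Y|\ge2$ and $k=|\mathcal Y||\mathcal Z|$. Fix a strictly positive $P_{XZ}$. For Lebesgue-almost every pair of kernels $(P_{Y|Z},q)$, the following holds uniformly over $P$ with these marginals as $\varepsilon=\varepsilon(P)\downarrow0$:*
$$\min\{m:\Delta_m>0\}=\varepsilon^{-1/k+o(1)},\qquad \sup_m\Delta_m=\exp\big(-\varepsilon^{-1/k+o(1)}\big).$$

In particular, for almost every such pair the unpacked test misses all sufficiently weak dependence.

### 3.4 Finite Samples

Consider a tester that chooses pack sizes adaptively. For each fresh pack it observes only the label and the two Bayes predictions. This covers any comparison of held-out errors of these classifiers.

**Theorem 6.** *Let $\delta>0$ and $0<\varepsilon\le\min(\delta,1)/16$. There is a $P$ with $\varepsilon(P)=\varepsilon$ for which the uniform mimic is $\delta$-accurate and $\Delta_m=0$ for all $m\le\delta/(16\varepsilon)$. Any tester as above that distinguishes $P$ from $P^{CI}$, with both error probabilities at most $1/3$, needs at least*
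$$\tfrac13\cosh(\delta/8)^{\delta/(16\varepsilon)}\ \ge\ \tfrac13\exp\big(c\min(\delta^3,\delta^2)/\varepsilon\big)$$
*packs. In contrast, $O(\varepsilon^{-2})$ raw samples suffice.*

## 4 Hard Instances for a Uniform MIMIC

Let $\mu$ be a law on $[-\delta,\delta]$ with $\int\sinh(s/2)\,\mu(ds)=0$. Put
$$\phi=\Big(\int\cosh(s/2)\,\mu(ds)\Big)^{-1},\qquad \nu(ds)=\phi e^{-s/2}\mu(ds).$$
Then $\nu$ is a probability law and $\int e^s\,d\nu=1$. Let $\ell$ be its quantile function. Take $Z$ independent of $(X,Y)$, and on $[-1,1]^2$ set
$$p(x,y)=\tfrac14e^{\ell(|y|)}\big(1+2\varepsilon\,\mathrm{sgn}(xy)\big),\qquad q(y)=\tfrac12 . \tag{2}$$
Here $X$ is uniform, $\varepsilon(P)=\varepsilon$, and the mimic is $\delta$-accurate. Under $Q$, the variable $L$ has law $\nu$. The sign $U=\mathrm{sgn}(XY)$ has bias $2\varepsilon$ and gives equality in (1). We use three choices of $\mu$.

**Flat:** The uniform law on $[-\delta,\delta]$. This produces the factor $\varepsilon^2/\delta^2$.

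**Shifted Lattice:** The law of $\zeta\delta/2+4\varepsilon$, where $\zeta=\pm1$. The shift keeps the walk away from zero for about $\delta/\varepsilon$ steps.

**Smoothed Lattice:** The law of $\zeta\delta/2+4\varepsilon+V$. Here $V$ is independent of $\zeta$ and has the gamma law with shape $\delta^2$ and scale $\varepsilon/\delta^2$, conditioned on $V\le\delta/8$. This produces both factors of Theorem 1 at once.

In the last two cases $\Pr(\zeta=1)$ is chosen to make $\int\sinh(s/2)\,d\mu$ vanish.

## 5 Conclusion and Future Work

Matching the support does not make an error-difference test work. With optimal classifiers and unlimited packing, the tolerable mimic error is the cube root of the dependence. We have not determined the constant in the exponent of Theorem 1. For $\delta>1$ we have proved the obstruction in Theorem 6 but no matching guarantee. The positive results concern Bayes errors and leave open the cost of learning the classifiers.

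## Appendix A: Signs and Interpolation

### A.1 Proof of Lemma 1

Let $H$ be the positive set in a Hahn decomposition of $P-P^{CI}$. Given $(X,W)$, draw $U$ with mean $\frac12(\mathbf 1_H(X,W)-Q(H|W))$. Its mean given $W$ is zero under $Q$. Under $P$ it is $\eta=\frac12(P(H|W)-P^{CI}(H|W))$. This lies in $[0,\frac12]$ almost surely and has mean $\varepsilon(P)/2$. ∎

### A.2 Proof of Lemma 2

(a) Direct calculation gives $g=\frac12e^s(\eta-|1-e^{-s}|)_+$. If $|s|\le\eta/2$, then $e^s\ge3/4$ and $|1-e^{-s}|\le0.6\eta$, so $g\ge\eta/8$. If $g>0$, then $|1-e^{-s}|<\eta$, which forces $|s|\le2\eta$ and $e^s\le2$.

(b) Keep only the $W_i$ and the sign. Apply data processing and the identity $D_{\rm TV}(P,Q)=\mathbb E_Q(dP/dQ-1)_+$ to these reduced data.

(c) Let $T(u)=\mathbb E_{Q_u}(e^{\Lambda_1+\dots+\Lambda_m}-1)_+$. Then $T(0)=D_{\rm TV}(P_W^m,Q_W^m)$ and $T(1)\le D_{\rm TV}(P^m,Q^m)$, with equality in the stated case. By the Margulis–Russo formula, $T'(u)$ is the sum over $i$ of the expected effect of switching $I_i$ from $0$ to $1$. Averaging over $U_i$ gives the integrand of (1). ∎

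## Appendix B: Returns of a Random Walk - Proof of Theorem 2

Constants here depend only on $\mu_4$. As in Riemann's rearrangement argument, we reorder the steps so that the walk stays near zero. We then count close pairs of positions and transfer the count to the original walk.

**Step 1: Two stacks.** Replacing $\xi$ by $-\xi$ if necessary, assume $\mathbb E[r;\xi\ge0]\ge\rho/2$. Let $\pi=\Pr(\xi\ge0)$. Take two independent i.i.d. sequences of steps with their marks: steps $a_1,a_2,\dots$ conditioned on $\xi\ge0$, and steps $-b_1,-b_2,\dots$ conditioned on $\xi<0$.

Hölder's inequality gives $\mathbb E\xi_+=\mathbb E\xi_-\ge\frac12\mu_4^{-1/2}$. Hence $c\le\pi\le1-c$, the means $\bar a,\bar b$ lie in $[c,C]$, and both fourth moments are at most $C$. Also $\pi\bar a=(1-\pi)\bar b$.

Let $A_k,B_j$ be the partial sums of the $a$'s and $b$'s, and put
$$j(k)=\min\{j\ge0:B_j\ge A_k\},\qquad x_k=B_{j(k)}-A_k\ge0 .$$
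Lorden's inequality [18] bounds the expected overshoot of $(B_j)$ over any fixed level by $\mathbb Eb_1^2/\bar b$. So $\mathbb Ex_k\le C$, and Wald's identity gives $\mathbb Ej(k)\le Ck$.

For $k<l$, the *loop* $(k,l)$ consists of $a_{k+1},\dots,a_l$ and $-b_{j(k)+1},\dots,-b_{j(l)}$. It has $i=l-k$ nonnegative steps, $j=j(l)-j(k)$ negative steps, length $m=i+j$ and sum $x_k-x_l$. Define
$$\beta(k,l)=\binom mi\pi^i(1-\pi)^j,\qquad \Phi(k,l)=\sum_{\text{marks }r\text{ in the loop}}r\,\mathbf 1\{|x_k-x_l|\le r\}.$$
Given $a_1,\dots,a_k$, the index $j(k)$ is a stopping time. The stacks remaining after $k$ and $j(k)$ are therefore fresh independent copies. Each loop starting at $k$ consists of initial segments of these copies, and different loops have different $(i,j)$. Expanding $F_m$ according to the number of nonnegative steps gives, for every $k$ and $m$,
$$\mathbb E\sum_{l:\ (k,l)\text{ has length }m}\beta(k,l)\Phi(k,l)\le F_m. \tag{3}$$

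**Step 2: Regular indices.** Put $h_t=2^{t-3}\rho$ for $0\le t\le T$, where $T$ is the largest integer with $2h_T\le1$. Call $k$ *$t$-marked* if the mark of $a_k$ is at least $2h_t$. Let $\theta_t$ be the probability of this event. Since $r\le2h_0+\sum_t2h_t\mathbf 1\{r\ge2h_t\}$,
$$\sum_th_t\theta_t\ge\rho/8. \tag{4}$$

For a large constant $K$, put $M=\lfloor N/(K+1)\rfloor$ and $\lambda(n)=1+\log(N/n)$. Call $k\in\{1,\dots,M\}$ *regular* if the following hold.

* **(R1)** $x_k<K$ and $j(k)\le KM$.
* **(R2)** For all $1\le n\le N$, both $|A_{k+n}-A_k-n\bar a|$ and $|B_{j(k)+n}-B_{j(k)}-n\bar b|$ are at most $K\sqrt n\,\lambda(n)^{1/3}$.
* **(R3)** For all $t$ with $\theta_t>0$ and all $n\ge1$, the $n$th $t$-marked index after $k$ is at most $k+K(t+1)^2n/\theta_t$.

By Markov's inequality, (R1) fails with probability at most $C/K$.

For (R2), apply Doob's inequality with fourth moments on each range $2^{-s-1}N<n\le2^{-s}N$. The total failure probability is at most $CK^{-4}\sum_{s\ge0}(s+1)^{-4/3}$.

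For (R3), the spacings between $t$-marked indices are i.i.d. with mean $1/\theta_t$. The running average of nonnegative i.i.d. variables ever exceeds $y$ times their mean with probability at most $1/y$. So (R3) fails with probability at most $2/K$.

Fix $K$ so that each index is regular with probability at least $0.99$. By taking the constant in $N\ge C/\rho$ large, we may assume $M\ge cN$ and $M\rho\ge240000K$.

**Step 3: Choosing a scale.** The *cells of level $t$* are the intervals $[nh_t,(n+1)h_t)$ that meet $[0,K)$. An index $k$ lies in a cell if $x_k$ does. Call such a cell *light* if it contains fewer than $D_t=Mh_t/(20K)$ regular indices.

Let $\mathcal K$ be the set of regular indices that lie in no light cell of any level. The maximal light cells are disjoint and have total length at most $2K$. So $\mathcal K$ omits at most $M/10$ regular indices.

Call a cell *occupied* if it contains an index of $\mathcal K$. Let $R_t$ be the number of maximal runs of adjacent occupied cells of level $t$. Each break between runs corresponds to a different spacing of length at least $h_t$ between consecutive points of $\{x_k:k\in\mathcal K\}$. These spacings total at most $K$. Also $\sum_{t:h_t\le d}h_t\le2d$ for every $d$. Hence
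$$\sum_th_tR_t\le2K+\sum_th_t\le3K .$$
It follows that the numbers $\frac{\rho}{48K}h_t\mathbb ER_t+\frac{\rho}{32(t+1)^2}$ sum to less than $\rho/8$. By (4), some deterministic level $t$ satisfies
$$\mathbb ER_t\le\frac{48K\theta_t}{\rho},\qquad h_t\theta_t\ge\frac{\rho}{32(t+1)^2}. \tag{5}$$
Fix this level and drop the subscript from $h,\theta,D,R$.

**Step 4: Counting close pairs.** The *color* of $k$ is the number of $t$-marked indices in $[1,k]$. Let $\Pi$ count the pairs $k<l$ of regular indices with different colors and $|x_k-x_l|\le2h$. In each occupied cell, choose a most frequent color among its regular indices and call it the cell's *leader*. Every occupied cell has at least $D$ regular indices, which has two consequences.

(i) An index of $\mathcal K$ whose color is not its cell's leader belongs to at least $D/2$ counted pairs. So there are at most $4\Pi/D$ such indices.

(ii) Two adjacent occupied cells with different leaders have at least $D^2/2$ counted pairs between them. To see this, let $u,v$ be their color distributions and $\alpha$ the first cell's leader, so that $v_\alpha\le\frac12$. If $u_\alpha\le\frac12$, then $\langle u,v\rangle\le\frac12$. Otherwise $\langle u,v\rangle\le u_\alpha v_\alpha+(1-u_\alpha)(1-v_\alpha)\le\frac12$. Consequently there are at most $R+2\Pi/D^2$ distinct leaders.

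Call $k$ *remote* if the next $t$-marked index exceeds $k+100/\theta$. This has probability at most $0.01$. Each color has at most $100/\theta$ indices that are not remote.

By Markov's inequality, with probability at least $0.7$ all of the following hold: at most $M/10$ indices are irregular, at most $M/10$ are remote, and $R\le480K\theta/\rho$. On this event,
$$0.8M\le|\mathcal K|\le0.1M+\frac{100}\theta\Big(R+\frac{2\Pi}{D^2}\Big)+\frac{4\Pi}D .$$
Here $100R/\theta\le M/5$, and $\theta D\ge(t+1)^{-2}$ by (5). Thus $\Pi\ge MD/(408(t+1)^2)$ on this event, and
$$\mathbb E\Pi\ge cM^2h/(t+1)^2 . \tag{6}$$

**Step 5: The weight of a counted pair.** Let $(k,l)$ be counted by $\Pi$. By (R1), its length $m$ is at most $N$. Write $\lambda=\lambda(m)$. The function $\sqrt n\,\lambda(n)^{1/3}$ increases on $[1,N]$, so (R1) and (R2) give
$$(\bar a+\bar b)\,|i-\pi m|=|i\bar a-j\bar b|\le3K\sqrt m\,\lambda^{1/3}. \tag{7}$$
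We use the binomial estimate $\beta\ge(2m)^{-1/2}e^{-m\,\mathrm{KL}(i/m\,\|\,\pi)}$ [19, Lemma 4.7.1] and the bound $\mathrm{KL}(y\|\pi)\le(y-\pi)^2/(\pi(1-\pi))$. With (7), they give
$$\beta(k,l)\ge(2m)^{-1/2}e^{-C\lambda^{2/3}}.$$
Also by (7), either $i\ge\pi m/2$ or $m\le C\lambda^{2/3}$. Since $i\ge1$, both cases give $i\ge cm\lambda^{-2/3}$.

The colors of $k$ and $l$ differ, so $(k,l]$ contains $J\ge1$ indices that are $t$-marked. Condition (R3) with $n=J+1$ gives $J\ge\theta i/(2K(t+1)^2)$. Each of these indices contributes at least $2h$ to $\Phi(k,l)$. Since $\lambda^{-2/3}e^{-C\lambda^{2/3}}\ge ce^{-\lambda/4}$,
$$\beta(k,l)\Phi(k,l)\ge\frac{c\,\theta h}{(t+1)^2}\,m^{3/4}N^{-1/4}.$$
Multiply (3) by $m^{-3/4}$ and sum over $k\le M$ and $m\le N$. Then (6) and (5) yield
$$\sum_{m\le N}m^{-3/4}F_m\ \ge\ \frac{c\,\theta hN^{-1/4}}{(t+1)^2}\,\frac{\mathbb E\Pi}M\ \ge\ \frac{c\,\theta h^2N^{3/4}}{(t+1)^4}\ \ge\ c\rho^2N^{3/4}\frac{2^t}{(t+1)^6}.$$
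The last fraction is bounded below by a positive constant. ∎

## Appendix C: Analysis of the Packed Test - Proof of Theorem 3

Take the sign from Lemma 1. Since $|L|\le1$, we have $\mathbb E_Q\eta\ge\varepsilon/6$. We may reduce a bias by any factor depending on the $W_i$, by replacing the sign with a fair one with suitable probability. Let $C_1$ be a large constant, fixed in Case 1.

**Case 1: $\varepsilon\ge C_1\delta^2$.** Let $\sigma^2=\mathrm{Var}_QL\le\delta^2$. If $\sigma=0$, then $P_W=Q_W$ and $\Delta_m\to1$. So assume $\sigma>0$. From $\mathbb E_Qe^L=1$ we get
$$0\le-\mathbb E_QL=\log\mathbb E_Qe^{L-\mathbb E_QL}\le2\sigma^2 .$$
Use a pack made of two blocks, of sizes $n_1=\lceil\delta^{-2}\rceil$ and $n_2=\lceil\sigma^{-2}\rceil$. Let $S',S''$ be the sums of $L$ over the blocks. Under $Q$, both have mean in $[-4,0]$ and variance at most $2$, and $S''$ has variance at least $1$.

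By the Berry–Esseen theorem, the distribution function of $S''$ is within $2\delta$ of the matching Gaussian one. Hence, for an absolute constant $C_0$,
$$Q(|S''+s|\le h)\ge ch\qquad(|s|\le8,\ C_0\delta\le h\le1). \tag{8}$$
Take $C_1=\max(192,72C_0)$. Put $\alpha=\varepsilon/(12\delta)$ and $\omega=n_1^{-1/2}$. The sum $\sum_{j\le n_1}\eta_j$ has mean at least $n_1\varepsilon/6\ge32$, and its variance is at most its mean. By Chebyshev's inequality, the event
$$E=\Big\{|S'|\le8,\ \ \omega\sum_{j\le n_1}\eta_j\ge\alpha\Big\}$$
has $Q$-probability at least $3/4$.

On $E$, reduce the biases in the first block by a common factor $\gamma\in[0,1]$. Then draw one sign with mean $\sin(\omega\sum_{j\le n_1}U_j)$. Given the $W_j$, its mean is zero under $Q$, and under $P$ it is
$$\mathrm{Im}\prod_{j\le n_1}(\cos\omega+\mathrm i\gamma\eta_j\sin\omega).$$
The product has modulus in $[\frac12,1]$. As $\gamma$ runs from $0$ to $1$, its argument $\sum_j\arctan(\gamma\eta_j\tan\omega)$ increases continuously from $0$ to at least $\omega\sum_j\eta_j$. Choose $\gamma$ to make the argument equal to $\alpha$. The bias then lies in $[\alpha/3,\alpha]$. Off $E$, draw a fair sign.

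Since $\alpha/6\ge C_0\delta$, Lemma 2(a,b) and (8) give $\Delta_{n_1+n_2}\ge c\alpha^2$.

**Case 2: $\varepsilon<C_1\delta^2$ and $\mathbb E_Q[\eta;\eta\ge2\delta]\ge\varepsilon/12$.** Lemma 2(a,b) gives $\Delta_1\ge\varepsilon/96\ge c\varepsilon^2/\delta^2$.

**Case 3: the remaining case.** Reduce the bias to zero wherever $\eta\ge2\delta$. Now $\eta\le2\delta$, $\mathbb E_Q\eta\ge\varepsilon/12$ and $|\Lambda|\le5\delta$. Put $v=\mathbb E_{Q_{1/2}}\Lambda^2\in(0,25\delta^2]$.

Fix $u\in[\frac14,\frac12]$. The function $\psi(s)=\mathbb E_{Q_u}e^{s\Lambda}$ has $\psi(0)=\psi(1)=1$, so $\psi'(s)=0$ for some $s\in(0,1)$. Let $\mu_u=e^{s\Lambda}Q_u/\psi(s)$. Its density with respect to $Q_{1/2}$ lies between two positive absolute constants. Therefore
$$\mathbb E_{\mu_u}\Lambda=0,\qquad cv\le\mathbb E_{\mu_u}\Lambda^2\le Cv,\qquad \frac1{\psi(s)}=\mathbb E_{\mu_u}e^{-s\Lambda}\le e^{Cv}.$$

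Group the samples into blocks of size $b=\lceil C_2\delta^2/v\rceil$, where $C_2$ is a large absolute constant. This size does not depend on $u$, and $bv\le C\delta^2$. For each block, let $\xi$ be its sum of $\Lambda/\delta$. Let $r\in[0,1]$ be the value of $(1-I)\eta/(2\delta)$ at its first sample. Under $\mu_u$,
$$1\le\mathbb E\xi^2\le C,\qquad \mathbb E\xi^4\le3(\mathbb E\xi^2)^2+25\,\mathbb E\xi^2,\qquad \mathbb Er\ge\rho:=c\varepsilon/\delta .$$
So Theorem 2 applies with absolute constants. Write $F_n(u)$ for its quantities, and take $N=\lceil\max(\delta^{-2},C/\rho)\rceil$.

For $n\le N$, on the event $|\sum_{i\le nb}\Lambda_i|\le1$,
$$\frac{dQ_u^{nb}}{d\mu_u^{nb}}=\psi(s)^{nb}e^{-s\sum_i\Lambda_i}\ge e^{-1-CN\delta^2}.$$
In (1), keep only $u\in[\frac14,\frac12]$ and only the first index of each block. Lemma 2(a) then gives
$$\Delta_{nb}\ge c\,\delta\,e^{-CN\delta^2}\int_{1/4}^{1/2}F_n(u)\,du .$$
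Multiply by $n^{-3/4}$, sum over $n\le N$, and apply Theorem 2. Since $\sum_{n\le N}n^{-3/4}\le4N^{1/4}$,
$$\sup_m\Delta_m\ge c\,\delta\sqrt N\,\rho^2e^{-CN\delta^2}.$$
Finally, $\delta\sqrt N\ge1$ and $N\delta^2\le2+C\delta^3/\varepsilon$. ∎

## Appendix D: Analysis of the Hard Instances

### D.1 Proof of Theorem 4

Use the family (2), and write $S_m=\sum_{i\le m}L_i$. Given $I_1=0$, the sum in (1) is $S_m+D$. Here $D$ is independent of $S_m$, with $|D|\le4\varepsilon(m-1)$ and $\mathbb Ee^{D/2}\le(\mathbb Ee^D)^{1/2}=1$. For fixed $d$,
$$Q(|S_m+d|\le4\varepsilon)\le\phi^me^{d/2+2\varepsilon}\,\mu^m(|S_m+d|\le4\varepsilon).$$
Equality in (1) and Lemma 2(a) therefore give
$$\Delta_m\le4m\varepsilon\,\phi^m\sup_{|d|\le4\varepsilon(m-1)}\mu^m(|S_m+d|\le4\varepsilon). \tag{9}$$
Put $\kappa=\delta^3/\varepsilon$ and $a=m\delta^2$. Let $\kappa_0\ge32$ be a large absolute constant.

**If $\kappa\le\kappa_0$, use the flat law.** Then $\phi\le e^{-c\delta^2}$, and under $\mu^m$ the density of $S_m$ is at most $C/(\delta\sqrt m)$. By (9),
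$$\Delta_m\le C(\varepsilon/\delta)^2\sqrt a\,e^{-ca}\le C(\varepsilon/\delta)^2 .$$

**If $\kappa>\kappa_0$, use the smoothed lattice.** Now $\varepsilon\le\delta/32$, so $\delta/4\le|L|\le3\delta/4$. It follows that $\phi\le(1+\delta^2/128)^{-1}$ and $c\le\Pr(\zeta=1)\le1-c$. In particular, every atom of $\sum_{i\le m}\zeta_i$ has mass at most $C/\sqrt m$.

The unconditioned gamma variable has mean $\varepsilon$, so it exceeds $\delta/8$ with probability at most $8\delta^2/\kappa$. Removing the conditioning in (9) thus costs a factor of at most $(1-8\delta^2/\kappa)^{-m}$. For large $\kappa_0$, this factor times $\phi^m$ is at most $e^{-ca}$.

The sum of $m$ unconditioned variables has the gamma density $f$ with shape $a$ and scale $\delta/\kappa$. Set $f=0$ on $(-\infty,0]$. Then (9) gives
$$\Delta_m\le C\varepsilon^2\sqrt m\,e^{-ca}\sup_{0\le x\le8\varepsilon m}\ \sum_{k\in\mathbb Z}f(k\delta/2-x). \tag{10}$$

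Suppose $a>\kappa/32$. A unit-scale gamma density with shape at least $1$ is unimodal and bounded by $1$. So the sum in (10) is at most $(2+\kappa)/\delta$, and
$$\Delta_m\le C(\varepsilon/\delta)^2\kappa\sqrt a\,e^{-ca}\le C(\varepsilon/\delta)^2e^{-c\kappa}.$$

Suppose $a\le\kappa/32$. Then $8\varepsilon m\le\delta/4$, so only $k\ge1$ contributes. In units of the scale, the $k$th argument is some $y\ge k\kappa/4\ge8a$. For such $y$,
$$\frac{y^{a-1}e^{-y}}{\Gamma(a)}=\frac ay\,2^ae^{-y/2}\,\frac{(y/2)^ae^{-y/2}}{\Gamma(a+1)}\le e^{-y/4}.$$
The sum in (10) is therefore at most $C(\kappa/\delta)e^{-\kappa/16}$. Again $\Delta_m\le C(\varepsilon/\delta)^2e^{-c\kappa}$. ∎

### D.2 Proof of Theorem 6

Use (2) with the shifted lattice. Since $|\log(1\pm2\varepsilon)|<4\varepsilon$, the log-likelihood ratios with and without $X$ both lie in
$$\frac\delta2\sum_{i\le m}\zeta_i+(0,\,8\varepsilon m).$$
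For $m\le\delta/(16\varepsilon)$, each is positive exactly when $\sum_i\zeta_i\ge0$. The classifiers then coincide, and $\Delta_m=0$.

For larger $m$, each classifier has error at most $\frac12(\mathbb E_Qe^{L/2})^m=\frac12\phi^m$. Since $|L|\ge\delta/4$, they disagree with probability at most
$$\phi^m\le\gamma:=\cosh(\delta/8)^{-\delta/(16\varepsilon)}.$$

Replacing $P$ by $P^{CI}$ changes neither $Q$ nor $P_W$. So the joint law of the label and the first prediction is unchanged, while the second prediction now always equals the first. Each observation can therefore be coupled across the two hypotheses with failure probability at most $\gamma$. A tester using $n$ packs needs $n\gamma\ge1/3$.

Finally, $\mathrm{sgn}(XY)$ has mean $2\varepsilon$ under $P$ and mean $0$ under $P^{CI}$, so $O(\varepsilon^{-2})$ raw samples suffice. ∎

## Appendix E: Typical Mimics - Proof of Theorem 5

Regard $L$ as a vector in $\mathbb R^k$. For each $z$, the differential of $(p,q)\mapsto\log(p/q)$ on pairs of positive probability vectors has image $p^\perp+q^\perp$. This is the whole space when $p\ne q$. Hence a null set of vectors $L$ comes from a null set of kernel pairs.

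By Borel–Cantelli, for almost every $L$ and every $\gamma>0$,
$$|n\cdot L|\ge c\|n\|_\infty^{1-k-\gamma}\qquad(0\ne n\in\mathbb Z^k). \tag{11}$$
In this appendix, constants may depend on $\gamma$, the fixed marginals and the mimic.

**Upper bound.** All cells of $P^{CI}$ have fixed positive mass, so $|\log(dP/dP^{CI})|\le C\varepsilon$ for small $\varepsilon$. A pack whose $W$-values have count vector $n$ has log-likelihood ratio $n\cdot L$ without $X$. Revealing $X$ changes this by at most $Cm\varepsilon$. By (11), the two classifiers coincide whenever $m\le c\varepsilon^{-1/(k+\gamma)}$. For larger $m$, use $\Delta_m\le(\mathbb E_Qe^{L/2})^m\le e^{-cm}$.

**Lower bound.** We use the classical transference argument [20]. Put $H=(8/\varepsilon)^{1/k}$ and
$$\mathcal B=\{x\in\mathbb R^k:\ \|x\|_\infty\le H,\ |x\cdot L|\le H^{1-k}\}.$$
This symmetric convex body has volume at least $c$. By (11), its first successive minimum satisfies $\lambda_1\ge cH^{-\gamma}$. Minkowski's second theorem states that $\lambda_1\cdots\lambda_k\,\mathrm{vol}(\mathcal B)\le2^k$. Hence $k\lambda_k\le\lambda:=H^{k\gamma}$ for small $\varepsilon$. Rounding coordinates with respect to $k$ independent integer vectors in $\lambda_k\mathcal B$ shows that every translate of $\lambda\mathcal B$ contains an integer point.

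Since $L$ has entries of both signs, there is a fixed vector $v$ with all entries at least $2$ and $v\cdot L=0$. An integer point $n\in\lambda Hv+\lambda\mathcal B$ satisfies
$$\lambda H\le n_w\le C\lambda H\ \text{ for all }w,\qquad |n\cdot L|\le\lambda H^{1-k}=\lambda H\varepsilon/8 .$$
Let $m=\sum_wn_w$. Fix a sequence of $W$-values with these counts. Its $Q$-probability is at least $e^{-Cm}$.

By Lemma 1, some $w$ has $\eta(w)\ge\varepsilon/2$. Let $R$ be the likelihood ratio of the pack with all signs revealed. If every sign is $+1$, then $\log R\ge\lambda H\varepsilon/4-|n\cdot L|\ge\varepsilon/8$. If every sign is $-1$, then likewise $\log R\le-\varepsilon/8$. Given this sequence, the gain from revealing the signs is
$$\mathbb E_Q(R-1)_+-(\mathbb E_QR-1)_+=\min\{\mathbb E_Q(R-1)_+,\ \mathbb E_Q(1-R)_+\}\ge c\varepsilon2^{-m}.$$
Every other sequence has nonnegative gain. Thus $\Delta_m\ge\varepsilon e^{-Cm}$ for some $m\le C\varepsilon^{-1/k-\gamma}$. Since $\gamma>0$ was arbitrary, both claims follow. ∎
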